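# SHARP BOUNDS FOR THE DUAL AND PRIMAL ALGORITHMS FOR THE MINIMUM-NORM POINT IN A POLYTOPE

Claude

*Autonomous unpublished manuscript*

**Abstract** Fujishige and Zhan proved that their dual algorithm finds the minimum-norm point in the convex hull of $m$ points of $\mathbf R^n$ in finitely many steps. We determine the worst-case order of the number of major cycles for fixed $n$. With the original rule for breaking ties it is $\Theta(m^{n-1})$ for $n\ge4$, and for Wolfe's primal algorithm it is $\Theta(m^n)$ for $n\ge3$. We give a lexicographic rule that lowers the order for the dual algorithm to $\Theta(m^{\lfloor n/2\rfloor})$ for $n\ge2$, with no nondegeneracy assumption. No rule for breaking ties has a smaller order, because the hyperplane may have to be rotated that many times. The number of rotations can be exponential in the size of the input.

## 1. Introduction

S. Fujishige and P. Zhan [8] gave a dual counterpart of P. Wolfe's algorithm [15] for the problem

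$$\text{Minimize }\|X\|\quad\text{subject to }X=\sum_{j=1}^m w_jP_j,\quad \sum_{j=1}^m w_j=1,\quad w_j\ge0, \tag{1.1}$$

where $P_1,\dots,P_m\in\mathbf R^n$ and the norm is Euclidean. The problem occurs in classification, nonsmooth optimization and submodular function minimization. The main theorem of [8] says that the dual algorithm, which rotates a hyperplane between the polytope and the origin, is finite. Its proof yields $O(m^n)$ major cycles for fixed $n$. That paper also observes that the efficiency depends on the initial hyperplane, and that exponential time may be needed.

Later work has concentrated on the primal algorithm. The bounds in [3], [7] and [12], for it and related methods, depend on numerical parameters of the input. J. A. De Loera, J. Haddock and L. Rademacher [5] found an exponential example for a variant of it. Y. Disser and N. Mosis [6] recently obtained $2^{\Omega(n)}$ cycles for Wolfe's own insertion rule. Their example carries over to the dual algorithm through a special start from which the hyperplane is never rotated. To our knowledge, the worst-case growth in $m$ has not been determined for either algorithm.

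We determine it, and we reduce its exponent by about one half by changing how the dual algorithm breaks ties. Put $r=\lfloor n/2\rfloor$. Table 1.1 gives our bounds on the largest number of major cycles over all inputs with at most $m$ points. In each row the two bounds have the same order for fixed $n$.

Table 1.1

| Algorithm | Range | Lower bound | Upper bound |
|---|---|---|---|
| Wolfe's | $n\ge3,\ m\ge4n^2$ | $\left(\frac m{4n}\right)^n$ | $\left(\frac{em}n\right)^n$ |
| Dual, original rule | $n\ge4,\ m\ge4n^2$ | $\left(\frac m{4(n-1)}\right)^{n-1}$ | $\left(\frac{em}{n-1}\right)^{n-1}$ |
| Dual, lexicographic rule | $n\ge2,\ m\ge3r$ | $\frac12\left(\frac m{2r}\right)^r-1$ | $4\left(\frac{4em}r\right)^r$ |

These results concern the two algorithms. Problem (1.1) itself can be solved by other methods with better worst-case guarantees (see, e.g., [10]).

Section 2 describes the lexicographic rule, and Section 3 proves the upper bounds. Section 4 shows that the last lower bound holds for every rule. In even dimension it holds, on one instance, for every initial hyperplane whose normal is outside a prescribed small angle of the optimal one. Section 5 proves the first two lower bounds.

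## 2. The Dual Algorithm and a Lexicographic Rule

Let $P=\{P_1,\dots,P_m\}$ and let $X^*$ solve (1.1). We write $\mathrm A(Q)$ and $\mathrm C(Q)$ for the affine and convex hulls of $Q$. A *corral* is an affinely independent set $Q\subseteq P$ such that the minimum-norm point of $\mathrm A(Q)$ is in the relative interior of $\mathrm C(Q)$. Put

$$\psi(y)=\min_j y^\top P_j .$$

A unit vector $C$ with $\psi(C)\ge0$ is the normal of the *separating supporting-hyperplane* $C^\top X=\psi(C)$. We state the algorithm of [8] with its parameter $\lambda$ replaced by $\tau=\lambda/(1-\lambda)$.

**The Dual Algorithm**

**Input:** $P$, a unit vector $C$ with $\psi(C)\ge0$, and a point $P_{J_0}$ with $C^\top P_{J_0}=\psi(C)$.

**Step 0:** Set $Q:=\{P_{J_0}\}$ and $X:=P_{J_0}$.

**Step 1:** Compute $g_j=C^\top(P_j-X)$ and $v_j=X^\top(X-P_j)$ for all $j$. If no $v_j$ is positive, stop with $X=X^*$. Otherwise let

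$$\tau=\min\{g_j/v_j\mid v_j>0\}, \tag{2.1}$$

and call the indices attaining this minimum *candidates*. Choose a candidate $J$. Set $Q:=Q\cup\{P_J\}$ and $C:=(C+\tau X)/\|C+\tau X\|$.

**Step 2:** Compute the minimum-norm point $Y$ of $\mathrm A(Q)$. If $Q$ is a corral, set $X:=Y$ and return to Step 1.

**Step 3:** Move $X$ toward $Y$ until it reaches $Y$ or is about to leave $\mathrm C(Q)$. Remove from $Q$ the points whose weight in $X$ is zero, and return to Step 2.

(End)

A *major cycle* is an execution of Step 1 that does not stop, together with the ensuing Steps 2 and 3. It is a *rotation* if $\tau>0$.

We use the following facts from [8, Section 3] and [15], whose proofs apply to any choice of candidate. The set $Q$ stays affinely independent and lies on the current hyperplane, which stays separating and supporting. On entering Step 1, $Q$ is a corral and $X$ is its minimum-norm point. Every major cycle strictly decreases $\|X\|$, so no corral occurs twice.

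The *original rule*, (2.2) of [8], chooses a candidate with the largest $v_j$. Apply it to the points $(P_j,1)\in\mathbf R^{n+1}$ and the hyperplane $x_{n+1}=1$. Then all $g_j$ vanish, and the inserted point minimizes $X^\top P_j$. This is *Wolfe's algorithm* for $P$, which is customarily started at a point of $P$ of least norm.

Our rule adapts the lexicographic idea of G. B. Dantzig, A. Orden and P. Wolfe [4]. Take numbers $\omega_j\ge0$ with $\omega_{J_0}=0$ that are *generic*: on no affinely dependent subset of $P$ does $P_j\mapsto\omega_j$ agree with an affine function.

**Lexicographic rule:** In Step 0 set $s_j:=\omega_j$ for all $j$. In Step 1 choose a candidate $J$ minimizing $s_J/v_J$, call this ratio $\sigma$, and set $s_j:=s_j-\sigma v_j$ for all $j$.

The rule costs $O(m)$ further arithmetic operations per major cycle. Genericity excludes one linear equation for each minimal affinely dependent subset. Hence independent uniform numbers $\omega_j\in[0,1]$ $(j\ne J_0)$ are generic with probability one. A deterministic choice is $\omega_j=\delta^j$ $(j\ne J_0)$ for sufficiently small $\delta>0$. One can treat $\delta$ symbolically with $O(m^2)$ operations per major cycle.

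## 3. Upper Bounds on the Number of Cycles

Let $m\ge n\ge2$, let $P$ have at most $m$ points, and put

$$\Gamma(m,n)=2^{n+1}\binom mr\le4\left(\frac{4em}r\right)^r,\qquad r=\lfloor n/2\rfloor .$$

We use the upper bound theorem of P. McMullen [13] and R. P. Stanley [14]. The boundary of a $D$-polytope, or a simplicial $(D-1)$-sphere, with $\mu$ vertices has no more faces of any dimension than the boundary of the cyclic $D$-polytope with $\mu$ vertices. The latter has at most $2\binom\mu{\lfloor D/2\rfloor}$ facets, all simplices. Thus a polytope of dimension at most $n$, or a simplicial $(n-1)$-sphere, with at most $m$ vertices has at most $\Gamma(m,n)$ nonempty faces.

**Lemma 3.1:** *At the beginning of a rotation, $X$ is the minimum-norm point of the face in which the current hyperplane meets $\mathrm C(P)$.*

(Proof) The face contains $X$ and is the convex hull of the $P_j$ with $g_j=0$. Since $\tau>0$, all these points have $v_j\le0$. Hence $X^\top Z\ge\|X\|^2$ for every $Z$ in the face. □

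**Lemma 3.2:** *Under the lexicographic rule, $s_j-\omega_j$ is always an affine function of $P_j$. Moreover, $s_j=0$ on $Q$, and $s_j\ge0$ for every $P_j$ on the current hyperplane.*

(Proof) The assertions hold initially and are preserved by Steps 2 and 3. In Step 1, $v_j$ is affine in $P_j$ and vanishes on the corral, and the update makes $s_J$ zero. This gives the first two assertions.

Let $P_j$ lie on the new hyperplane, so that $g_j=\tau v_j$. If $v_j>0$, then $j$ is a candidate and $s_j-\sigma v_j\ge0$. If $v_j=0$, then $g_j=0$, so $s_j$ was nonnegative and does not change. If $v_j<0$, then $g_j=\tau=0$. In that case both $P_j$ and $P_J$ were on the old hyperplane, so $s_j\ge0$ and $\sigma\ge0$, and again $s_j-\sigma v_j\ge0$. □

**Theorem 3.3:** *The following hold for every initial separating supporting-hyperplane and supporting point.*

(a) *With the lexicographic rule there are at most $\Gamma(m,n)$ major cycles.*

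(b) *With any rule there are at most $\Gamma(m,n)$ rotations. If no hyperplane of the run contains an affinely dependent subset of $P$, there are at most $\Gamma(m,n)$ major cycles.*

(c) *With any rule there are at most $\sum_{i=1}^{n-1}\binom mi\le(em/(n-1))^{n-1}$ major cycles.*

(Proof) (a) Let $\hat P$ be the convex hull of the points $(P_j,\omega_j)$, and consider the corral $Q$ at some Step 1. By Lemma 3.2, for large $t$ the numbers $s_j+tg_j$ are nonnegative, vanish on $Q$, and differ from $\omega_j$ by an affine function of $P_j$. They therefore define a lower face of $\hat P$, which is a simplex by genericity. So $Q$ lifts to the vertex set of a lower face of $\hat P$.

If $\dim\mathrm C(P)<n$, then $\dim\hat P\le n$, and the bound follows because the corrals are distinct. Otherwise the lower faces of $\hat P$ project to a triangulation of $\mathrm C(P)$, whose restriction to the boundary is a simplicial $(n-1)$-sphere. Each corral of the run lies on a supporting hyperplane and so spans a face of this sphere.

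(b) Since $\|X\|$ strictly decreases, Lemma 3.1 assigns different faces of $\mathrm C(P)$ to different rotations. Under the additional assumption, every corral of the run spans a face of a simplicial face of $\mathrm C(P)$.

(c) If a corral of the run has $n$ points, its affine hull is the current hyperplane. Then $X=\psi(C)C$ and $v_j=-\psi(C)g_j\le0$, so the algorithm stops. Thus major cycles begin at distinct sets of at most $n-1$ points. □

For $m>n$, part (c) in $\mathbf R^{n+1}$ gives the bound $(em/n)^n$ for Wolfe's algorithm. Part (a) in $\mathbf R^{n+1}$ shows that the lexicographic rule solves (1.1) in $O(m^{\lceil n/2\rceil})$ major cycles for fixed $n$, even if no separating hyperplane is known or exists.

## 4. Initial Hyperplanes and the Number of Rotations

We construct a polytope with a planar section that has many edges, and stretch it in the directions orthogonal to that plane. Such sections are polar to the large shadows of N. Amenta and G. M. Ziegler [1]. B. Gärtner, M. Jaggi and C. Maria [11] used stretching in this way for regularization paths.

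Lemma 4.1 is a version, with the estimates we need, of the extended parabola of E. Bach, Y. Disser, S. Huiberts and N. Mosis [2]. Its recursion is a base-$k$ form of the sawtooth expansion of $s^2$ (see [16]).

Fix integers $r\ge1$ and $k\ge2$. Put $N=k^r$, $K=20N^4$, and

$$\xi_a=-1+\frac{2a}N\quad(a=0,\dots,N),\qquad f(\xi)=\max_a\,(2\xi_a\xi-\xi_a^2).$$

The function $f$ is convex and even, and it has slope $2\xi_a$ on $|\xi-\xi_a|\le1/N$.

**Lemma 4.1:** *There are $r(k+1)$ affine functions $L_j(\xi,z)=\alpha_j\xi+\beta_j+b_j^\top z$ on $\mathbf R\times\mathbf R^{2r-2}$, with coefficients in $N^{-2}\mathbf Z$, such that*

(i) *$\max_jL_j(\xi,z)\ge f(\xi)$ for all $\xi$ and $z$;*

(ii) *for each $\xi\in[-1,1]$, equality holds at some $z(\xi)$ with $\|z(\xi)\|\le K$;*

(iii) *$\max_jb_j^\top z\ge\|z\|/K$ for all $z$;*

(iv) *$|\alpha_j|,|\beta_j|,\|b_j\|\le K$.*

(Proof) For $j=0,\dots,k$ let $o_j\in\{0,1\}$ be the parity of $j$. Define

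$$\ell_j(s,t)=\frac{2jks-j^2+o_j(1-2t)}{k^2},\qquad h=\max_j\ell_j,\qquad G_i(s)=\max_{a=0,\dots,k^i}\left(\frac{2as}{k^i}-\frac{a^2}{k^{2i}}\right).$$

The slopes of $G_i$ lie in $[0,2]$, and $G_i(s)=s^2-\operatorname{dist}(s,k^{-i}\mathbf Z)^2$ on $[0,1]$. Also $G_1(s)=h(s,1/2)$.

Let $s\in[0,1]$ and $\bar t=\operatorname{dist}(ks,2\mathbf Z)\in[0,1]$. Maximizing separately over even and odd $j$ gives

$$h(s,t)=s^2+k^{-2}\bigl(-\bar t^{\,2}+2\max\{0,\bar t-t\}\bigr).$$

By the bound on the slopes, $h(s,t)+k^{-2}G_i(t)$ is minimized at $t=\bar t$. Since $\operatorname{dist}(\bar t,k^{-i}\mathbf Z)=k\operatorname{dist}(s,k^{-i-1}\mathbf Z)$, we get

$$\inf_t\,\{h(s,t)+k^{-2}G_i(t)\}=G_{i+1}(s)\qquad(0\le s\le1). \tag{4.1}$$

The left side is convex in $s$, and every affine piece of $G_{i+1}$ is attained on a subinterval of $[0,1]$ of positive length. Hence (4.1) holds with "$\ge$" for all real $s$. With $t_r=1/2$, induction gives

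$$\Phi:=\sum_{i=0}^{r-1}k^{-2i}h(t_i,t_{i+1})\ge G_r(t_0). \tag{4.2}$$

For $t_0\in[0,1]$, equality holds for suitable $t_1,\dots,t_{r-1}\in[0,1]$.

Put $t_0=(1+\xi)/2$, $u_0=u_r=0$ and $z=(t_1,\dots,t_{r-1},u_1,\dots,u_{r-1})$. The required functions are

$$4\bigl(rk^{-2i}\ell_j(t_i,t_{i+1})+u_{i+1}-u_i\bigr)-2\xi-1\qquad(0\le i<r,\ 0\le j\le k).$$

Their coefficients are in $N^{-2}\mathbf Z$, and the quantities in (iv) are at most $18r\le K$. Maximizing over $j$ and averaging over $i$ gives $4\Phi-2\xi-1\ge4G_r(t_0)-2\xi-1=f(\xi)$. This proves (i).

For (ii), take equality in (4.2) and choose the $u_i$ so that the $r$ maxima coincide. The terms of $\Phi$ are nonnegative and $\Phi\le1$, so $|u_i|\le r$. Thus $\|z\|\le K$.

For (iii), let $4\mu=\max_jb_j^\top z$. Only linear parts matter here, so put $t_0=t_r=0$ and

$$h_i=\max_j\,(2jt_i/k-2o_jt_{i+1}/k^2)\ge0.$$

Then $rk^{-2i}h_i+u_{i+1}-u_i\le\mu$ for all $i$. Summation gives $h_i\le k^{2i}\mu$ and $|u_i|\le r\mu$. Taking $j=2$ gives $t_i\le kh_i/4\le N^2\mu$. Taking $j=1$ gives $t_{i+1}\ge kt_i-k^{2i+2}\mu/2$, whence $t_i\ge-k^{2i}\mu$ by induction. So $\|z\|\le\sqrt{2r}\,N^2\mu\le K\mu$. □

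We associate a polygonal path $y(t)$, $t\ge0$, with each run. It starts at the initial normal. In a rotation beginning at $y$, it moves with velocity $X$ for time $\tau\|y\|$, and thus reaches a positive multiple of the new normal. After the last rotation it continues forever with velocity $X^*$. Let $x(t)$ be its right derivative.

**Lemma 4.2:** *We have $x(t)\in\mathrm C(P)$ and $x(t)^\top y(t)=\psi(y(t))\ge0$. The speed $\|x(t)\|$ is nonincreasing, and $\psi(y(t))$ has right derivative $\|x(t)\|^2$.*

(Proof) For $0\le s\le\tau\|y\|$, (2.1) gives $(y+sX)^\top(P_j-X)=\|y\|g_j-sv_j\ge0$. On the final ray this holds for all $s\ge0$. Hence $\psi(y+sX)=X^\top y+s\|X\|^2$. The speed is nonincreasing because $\|X\|$ is. □

**Theorem 4.3:** *Let $r\ge1$, $k\ge2$, and let $\theta\in(0,1/4]$ be rational. There is a set $P$ of $r(k+1)$ rational points in $\mathbf R^{2r}$, of encoding length polynomial in $r$, $k$ and that of $\theta$, with $X^*\ne0$ and the following properties.*

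(a) *From every separating supporting-hyperplane whose normal makes an angle of at least $2\theta$ with $X^*$, the dual algorithm performs at least $k^r/2-1$ rotations, whichever candidates are chosen.*

(b) *Such hyperplanes exist.*

*Both properties persist under sufficiently small perturbations of $P$.*

(Proof) Put $\kappa=\theta/(4K)$ and $\varepsilon=\theta/(100K^2N^2)$. Let $P_j$ be the point

$$\bigl(-\alpha_j/(4K),\ 1-\kappa\beta_j,\ -b_j/\varepsilon^2\bigr), \tag{4.3}$$

or, for the last assertion, any point within distance $\varepsilon^2$ of it. We write vectors as $y=(y_1,y_2,\bar y)$ and put $e_2=(0,1,0)$. For $y=(\theta\xi,1,\kappa\varepsilon^2z)$ we have

$$\bigl|\psi(y)-1+\kappa\max_jL_j(\xi,z)\bigr|\le\varepsilon^2\|y\|. \tag{4.4}$$

For $|\xi|\le1$ let $W(\xi)$ be this vector with $z=z(\xi)$. Then

$$\psi(W(\xi))\ge1-\kappa f(\xi)-2\varepsilon^2,\qquad\|\bar W(\xi)\|\le\varepsilon^2. \tag{4.5}$$

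By (iii) and (iv) of Lemma 4.1, every $y$ satisfies $\psi(y)\le2\|y\|-\|\bar y\|/(K\varepsilon^2)$. On the path $y(t)$ we therefore have

$$\psi(y)\le2\|y\|,\qquad\|\bar y\|\le2K\varepsilon^2\|y\|. \tag{4.6}$$

*The optimum.* Put $\rho=1-\kappa f(0)\in[1,2]$. The point $(0,z(0))$ minimizes $\max_jL_j$, so some convex combination of the $L_j$ is the constant $f(0)$. The same combination of the $P_j$ is a point $V$ with $\|V-\rho e_2\|\le\varepsilon^2$. By (4.5),

$$\|X^*\|\ge\psi(W(0))/\|W(0)\|\ge\rho-4\varepsilon^2 .$$

Thus $\|V-X^*\|^2\le\|V\|^2-\|X^*\|^2\le25\varepsilon^2$, and

$$\|X^*-\rho e_2\|\le6\varepsilon. \tag{4.7}$$

In particular, the angle between $X^*$ and $e_2$ is at most $10\varepsilon$. The vector $(4/5,3/5,0)$ has positive inner product with every $P_j$ and makes an angle greater than $1/2$ with $X^*$. This proves (b).

*The beginning of the path.* Consider a run as in (a). Let $T$ be the first time at which $\|x(T)\|\le1/\varepsilon$, and let $l$ be the length of the path up to $T$. By Lemma 4.2 and (4.6),

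$$l\le\varepsilon\int_0^T\|x(t)\|^2dt\le\varepsilon\psi(y(T))\le2\varepsilon(1+l).$$

So $l\le3\varepsilon$, and the angle between $y(0)$ and $y(T)$ is at most $5\varepsilon$. Hence $y(T)$ makes an angle of at least $2\theta-15\varepsilon$ with $e_2$.

*Directions met by the path.* Fix $\xi_a$ with $0<\xi_a<1$. We have $|y_1(T)|>\theta\xi_ay_2(T)$. Indeed, otherwise $y_2(T)\ge0$, and (4.6) would bound the last angle by $\frac\pi2(\theta+2K\varepsilon^2)<2\theta-15\varepsilon$. For large $t$ the reverse inequality holds, by (4.7), $\xi_a\ge1/N$ and $y(t)/t\to X^*$.

At some $t>T$ we therefore have $|y_1|=\theta\xi_ay_2$, and $y_2>0$ by (4.6). Division by $y_2$ gives a vector $(\theta\xi,1,q)$ with $\xi=\pm\xi_a$. By (4.6), its norm is at most $2$ and $\|q\|\le4K\varepsilon^2$.

*The velocity at that time.* Let $x=x(t)$, so that $\|x\|\le1/\varepsilon$. Lemma 4.2, (4.4) and Lemma 4.1(i) give

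$$\theta\xi x_1+x_2\le1-\kappa f(\xi)+2\varepsilon^2+4K\varepsilon .$$

For $\xi'=\xi\pm1/N\in[-1,1]$, the inequality $x^\top W(\xi')\ge\psi(W(\xi'))$ and (4.5) give

$$\theta\xi'x_1+x_2\ge1-\kappa f(\xi')-2\varepsilon^2-\varepsilon .$$

Subtract, and use $f(\xi')-f(\xi)=\pm2\xi/N$. We obtain $|\theta x_1+2\kappa\xi|\le5KN\varepsilon$, so that

$$\left|\,|x_1|-\frac{\xi_a}{2K}\right|\le\frac1{20KN}.$$

The numbers $\xi_a/(2K)$ in question are at least $1/(2KN)$ and are spaced $1/(KN)$ apart. Different values of $a$ thus give different velocities, and by (4.7) none of these is $X^*$. Each belongs to its own rotation, and there are $\lceil N/2\rceil-1$ values of $a$. □

For $m\ge3r$ take $k=\lfloor m/r\rfloor-1\ge m/(2r)$. If $n$ is odd, append a zero coordinate to the points and to the initial normal. With Theorem 3.3 this proves the last row of Table 1.1, and the same two bounds hold for the number of rotations under any rule. The choice $k=2$, $\theta=1/4$ gives $2^{r-1}-1$ rotations on an input of length polynomial in $r$.

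## 5. The Original Rule and Wolfe's Algorithm

We first construct long pivot sequences for linear programs, and then turn them into runs of Wolfe's algorithm.

A *program* in $\mathbf R^D$ minimizes an affine function $\varphi$ subject to an ordered list of affine constraints $F_j\le0$. A list is in *general position* if any $D$ of its gradients are linearly independent and no $D+1$ of its functions have a common zero. A program is *regular* if it is feasible, its list is in general position, and the independence condition still holds when $\nabla\varphi$ is included.

A *basis* of a regular program is a set $B$ of $D$ constraints such that $-\nabla\varphi$ is a positive combination of their gradients. Their common zero $x(B)$, the *vertex* of $B$, is the unique minimizer of $\varphi$ subject to them. If $F_j(x(B))>0$, the ratio test of the dual simplex method shows that $B\cup\{j\}$ has exactly one basis containing $j$. Passing to it is a *pivot*, and it strictly increases $\varphi$. Pivoting ends at the unique optimal basis.

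The *least-index rule* enters the first violated constraint. The *most-violated rule* enters one maximizing $F_j(x(B))$. Scaling constraints to make one rule imitate the other is a familiar device (see [1]). For Wolfe's algorithm we need in addition that all constraints have the form $a^\top x+b-z\le0$, with objective $z$. K. Fukuda and B. Kaluzny [9] obtained $\Omega(m^D)$ pivots for the criss-cross method, but its pivots need not preserve the positivity required of our bases.

**Lemma 5.1:** *Let $h_1,\dots,h_\mu$ be a list in general position on $\mathbf R^D$ whose members are all negative at some point. Let $\Pi_p$ be the program of minimizing $h_p$ subject to $h_j\le0$ $(j<p)$. For all sufficiently small $\varepsilon>0$, the lifted program*

$$\text{Minimize }z\quad\text{subject to }\ \varepsilon^jh_j(x)-z\le0\quad(j=1,\dots,\mu) \tag{5.1}$$

*is regular. Its bases are the sets $B\cup\{p\}$ with $B$ a basis of $\Pi_p$, and at each of them the following hold.*

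(a) *If $B$ is not optimal for $\Pi_p$, both rules lead to $B'\cup\{p\}$, where $B'$ follows $B$ under the least-index rule in $\Pi_p$.*

(b) *If $B$ is optimal for $\Pi_p$, no constraint $j\le p$ is violated. The least-index rule enters $p+1$ if $p<\mu$. The most-violated rule enters the first $j$ with $h_j(x(B))>0$ if there is one.*

(Proof) Regularity requires, besides independence of any $D$ of the $\nabla h_j$, that the square matrices with rows $(\nabla h_j,\varepsilon^{-j})$, or with rows $(\nabla h_j,h_j(0),\varepsilon^{-j})$, be nonsingular. Expansion along the last column gives distinct powers of $\varepsilon$ with nonzero coefficients, so this holds for small $\varepsilon$. A set of $D+1$ constraints is a basis of (5.1) exactly when its gradients $\nabla h_j$ have a positive linear dependence. Taking $p$ to be its largest index gives the stated description.

The vertex $(x,z)$ of $B\cup\{p\}$ satisfies $h_j(x)=\varepsilon^{p-j}h_p(x)$ for $j\in B$. As $\varepsilon\to0$, we get $x\to x(B)$ and $z/\varepsilon^p\to h_p(x(B))$. The latter limit is negative, because $x(B)$ minimizes $h_p$ over a set containing a point where $h_p<0$. Also $h_j(x(B))\ne0$ for $j\notin B$.

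For small $\varepsilon$ it follows that a constraint $j<p$ is violated exactly when $h_j(x(B))>0$, and that every constraint $j>p$ is violated. The first $j$ with $h_j(x(B))>0$, if any, is the unique maximizer of $\varepsilon^jh_j(x)$. This identifies the entering constraints. In (a), $B'\cup\{p\}$ is a basis containing the entering constraint, so it is the result of the pivot. There are finitely many bases, so one bound on $\varepsilon$ serves for all. □

The next lemma adds one dimension and about $2k$ constraints, and forces a given pivot sequence to be repeated $k$ times.

**Lemma 5.2:** *Let $k\ge1$, $\mu_1=k+1$ and $\mu_{D+1}=\mu_D+2k+D+3$. For every $D\ge1$ there is a regular program in $\mathbf R^D$ with $\mu_D$ constraints such that*

(i) *all constraint functions strictly decrease along some direction;*

(ii) *the first $D$ constraints form a basis, from which the least-index rule makes at least $k^D$ pivots.*

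*For $D\ge3$ it can be taken to be a lifted program with arbitrarily small $\varepsilon$, in which the most-violated rule also makes at least $k^D$ pivots from that basis.*

(Proof) For $D=1$, minimize $x$ subject to $j-x\le0$ $(j=1,\dots,k+1)$.

Suppose that a linear objective $\varphi$ and constraints $F_1,\dots,F_\mu$ satisfy (i) and (ii) in $\mathbf R^D$. Call the sequence of bases in (ii) the *old path*, and let $x^0$ and $x^*$ be its first and last vertices. Let $u$ be a direction as in (i). Since a basis exists, $\varphi(u)>0$, and we normalize $\varphi(u)=1$.

*New constraints.* If $D=1$, put $\rho=\varphi$. If $D\ge2$, we may take $u$ not parallel to $x^0-x^*$. We then choose a linear function $\rho$ with $\rho(u)=1$ and $\rho(x^0)>\rho(x^*)$. Here $\rho\ne\varphi$, because $\varphi(x^0)<\varphi(x^*)$.

In either case there are independent linear functions $\eta_1,\dots,\eta_{D-1}$ that vanish at $u$ and have sum $\rho-\varphi$. Define

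$$E_l=\eta_l-c\quad(1\le l<D),\qquad U_i=\varphi-\kappa_i,\quad R_i=\gamma_i-\rho\quad(0\le i\le k+1),$$

and write $E$ for the family of the $E_l$. Choose $c$ and $-\gamma_0$ so large that $E$ and $R_0$ are negative at all vertices of the old path. Choose

$$\gamma_0<\gamma_1<\dots<\gamma_{k+1}<\rho(x^0),\qquad\text{with }\gamma_1>\rho(x^*)\text{ if }D\ge2.$$

Let $w_i$ be the common zero of $E$ and $U_i$. It moves in the direction $u$ as $\kappa_i$ grows. Hence sufficiently large $\kappa_0>\kappa_1>\dots>\kappa_{k+1}$ make all $F_j$ and all $R_{i'}$ negative at every $w_i$, and make all $U_i$ negative on the old path. Form the list

$$E,\ U_0,\ R_0,\ F_1,\dots,F_\mu,\ U_1,\ R_1,\ \dots,\ U_{k+1},\ R_{k+1}. \tag{5.2}$$

It has $\mu_{D+1}$ members, and they are all negative at some point near $w_{k+1}$. It has four further properties.

(1) The gradients of $A_i=E\cup\{U_i,R_i\}$ have rank $D$ and a positive dependence. At $w_i$, the functions $F_j$, $R_{i'}$ and $U_0,\dots,U_{i-1}$ are negative, while $U_{i+1}$ is positive if $i\le k$.

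(2) All new functions are negative at $x^0$, and $E,U_0,R_0$ are negative at every vertex of the old path.

(3) Every basis of the old path is a basis for each objective $U_i$.

(4) If $D\ge2$ and $i\ge1$, then $R_i>0$ at every minimizer of $U_i$ subject to the constraints preceding $U_i$.

Only (4) needs an argument. For $i=1$ the minimizer is $x^*$, and $\rho(x^*)<\gamma_1$. For $i\ge2$ a minimizer must satisfy $\rho=\gamma_{i-1}<\gamma_i$. Otherwise a short move toward $x^*$ would preserve feasibility and decrease $\varphi$.

All these properties survive small perturbations of the new functions. For (4), the feasible region is bounded by $A_0$ and has a strictly feasible point, so perturbed minimizers stay close to the set of original ones. We perturb the new functions to put (5.2) in general position, and we lift it by Lemma 5.1. The direction of increasing $z$ satisfies (i), and the first $D+1$ constraints form the basis $A_0$.

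*One round.* Suppose that $U_i$ enters at $A_{i-1}$, where $i\ge1$. The next basis consists of $U_i$ and $D$ members of $A_{i-1}$. By Lemma 5.1(a), both rules now follow the least-index rule for minimizing $U_i$ subject to the preceding constraints.

As long as one of $F_1,\dots,F_D$ is violated, the entering constraint is one of these or belongs to $A_0$. By (2), $x^0$ satisfies all constraints of the bases so obtained. The value of $U_i$ at their vertices is therefore at most $U_i(x^0)$. By (3), $x^0$ is the unique minimizer of $U_i$ subject to $F_1,\dots,F_D\le0$. So the first vertex satisfying these $D$ constraints is $x^0$. By general position, its basis is the first basis of the old path.

By (2), (3) and the order of (5.2), the whole old path is now repeated. This takes at least $k^D$ pivots. Pivoting then continues to the minimizer of $U_i$. There the least-index rule enters $R_i$ by Lemma 5.1(b). If $D\ge2$, so does the most-violated rule, by (4). The subsequent pivots minimize $R_i$ subject to the preceding constraints. By (1), they end at $A_i$.

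*Counting the rounds.* By (1) and Lemma 5.1(b), the most-violated rule enters $U_i$ at $A_{i-1}$ for every $i\ge1$. If $D\ge2$, it thus performs $k+1$ rounds from $A_0$.

The least-index rule, started at $A_0$, enters no constraint after $R_1$ until it has solved the lifted program truncated at $R_1$. The optimal basis of that program is $A_1$. For $i\ge2$ the rule enters $U_i$ at $A_{i-1}$, by Lemma 5.1(b). It thus performs $k$ rounds. In both cases there are at least $k^{D+1}$ pivots. □

The passage from pivots to major cycles below uses the scaling idea of Disser and Mosis [6]. Because our program has the form (5.1), it requires no additional dimension.

**Theorem 5.3:** *For $n\ge3$ and $k\ge2$ there is a set of at most $2nk+n^2$ points in $\mathbf R^n$ on which Wolfe's algorithm, started at the point of least norm, performs at least $k^n$ major cycles. Consequently the dual algorithm with the original rule performs at least $k^n$ major cycles on some input in $\mathbf R^{n+1}$ with the same number of points.*

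(Proof) Take the lifted program of Lemma 5.2 in $\mathbf R^n$. Write its constraints as $a_j^\top x+b_j\le z$, with $x\in\mathbf R^{n-1}$. The simplex $S=\mathrm C(\{a_1,\dots,a_n\})$ contains a ball about the origin whose radius is a constant multiple of $\varepsilon^n$. For small $\varepsilon$, all the other $a_j$ are therefore interior to $S$.

Add a constraint with index $0$, keeping the program regular. Choose $a_0$ interior to $S$ and shorter than every other $a_j$, and then choose $-b_0$ very large. The new constraint is not violated at any vertex of the old program.

Consider a basis within $\{0,\dots,n\}$ that contains $0$. As $b_0\to-\infty$, its vertex has $z\to-\infty$ and hence $\|x\|\to\infty$. The most violated constraint there is thus the missing member of $\{1,\dots,n\}$, and the pivot leads to the basis $\{1,\dots,n\}$. So the most-violated rule makes at least $k^n$ pivots from every basis within $\{0,\dots,n\}$.

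Fix $H>\max_jb_j$, and for large $M$ put

$$P_j=(Ma_j,\ H-b_j).$$

The number of points is $\mu_n+1=(2n-1)k+(n^2+5n-2)/2\le2nk+n^2$, and $P_0$ has the least norm. All last coordinates are positive, so a corral has at most $n$ points. We identify points with their indices.

*Reaching a basis.* Let the current corral $Q\subseteq\{0,\dots,n\}$ not be a basis. By regularity, the convex hull of its $a_j$ misses the origin. Thus $X=(Ma,t)$ with $\|a\|$ bounded away from zero, and

$$X^\top P_j=M^2a^\top a_j+O(1)\qquad(M\to\infty).$$

The origin and all $a_j$ with $j\notin\{1,\dots,n\}$ are interior to $S$. For large $M$, the minimum of $X^\top P_j$ is therefore negative and is attained only in $\{1,\dots,n\}$. Since the algorithm is finite, it reaches a basis within $\{0,\dots,n\}$.

*Following the pivots.* Let $B$ be a basis with vertex $(x,z)$. Then $z<H$, since $z$ is a convex combination of the $b_j$. For $y=(-x/M,1)$ we have $y^\top P_j=H-a_j^\top x-b_j$, which equals $H-z$ on $B$. So the minimum-norm point of $\mathrm A(B)$ is

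$$X_B=(H-z)\,y/\|y\|^2 .$$

Divide the first $n-1$ coordinates of all points by $M$. The $P_j$ then become independent of $M$, and $X_B$ tends to $(0,H-z)$, a relative interior point of $\mathrm C(B)$. Hence every basis is a corral for large $M$. At $B$, Wolfe's algorithm inserts exactly the most violated constraint $J$, unless $B$ is optimal.

Let $B'$ be the next basis and $z'>z$ its objective value. The set $B\cup\{J\}$ spans an $n$-simplex, so Step 2 gives $Y=0$. In the rescaled coordinates, the last coordinate axis crosses the facets $\mathrm C(B)$ and $\mathrm C(B')$ transversally at relative interior points. Their heights are $H-z>H-z'>0$. For large $M$, the segment from $X_B$ to $0$ therefore leaves the simplex through the relative interior of $\mathrm C(B')$. Step 3 produces $B'$, which is a corral.

One value of $M$ serves for the finitely many bases, so every pivot is reproduced by one major cycle. The last assertion follows by passing to the points $(P_j,1)$ as in Section 2. □

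For $m\ge4n^2$ take $k=\lfloor(m-n^2)/(2n)\rfloor\ge m/(4n)$. This gives the first row of Table 1.1, and the same choice in dimension $n-1$ gives the second. Hence, for every fixed $n\ge4$, the lexicographic rule has a strictly smaller worst-case order than the original rule.

The input for the dual algorithm in Theorem 5.3 is degenerate, and Theorem 3.3(b) shows that degeneracy is necessary for this order of growth. We have not bounded its encoding length, as we did in Theorem 4.3. For the original rule with $n=3$, our results give only the bounds $\Omega(m)$ and $O(m^2)$.
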